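\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A fractional Miranda--Talenti inequality and dimension-free\\ Monte Carlo error for the fractional Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo fractional physics-informed neural networks (MC-fPINNs) write $(-\Delta)^{\alpha/2}$ as an average of one-dimensional operators $A_\xi=(-\partial_\xi^2)^{\alpha/2}$ and sample the direction $\xi$. We prove that on every bounded convex domain $\Omega\subset\R^d$, for every $0<\alpha<2$ and $f\in L^2(\Omega)$, the solution of the fractional Poisson equation satisfies
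\[
\|A_{\xi+\eta}u-A_\xi u-A_\eta u\|_{L^2(\Omega)}^2\le 4\int_\Omega A_\xi u\,A_\eta u .
\]
This is a nonlocal form of the Miranda--Talenti inequality. Its constant is sharp, and it holds although $u$ need not belong to $H^\alpha(\Omega)$. It implies that the estimator with $m$ random directions and exact line integrals has relative mean square error below $\alpha/m$, whatever the dimension, the domain and the source. We deduce a convergence rate with absolute constants for the inverse source problem. We also show that all nondegenerate symmetric $\alpha$-stable operators have the same $L^2$ Dirichlet domain on a convex set, and we obtain a Cordes theorem for measurable coefficients.
\end{abstract}

\section{Introduction}
The fractional Poisson equation $(-\Delta)^{\alpha/2}u=f$, $0<\alpha<2$, describes the steady state of a diffusion with long jumps. Two features make it hard to compute with on a bounded domain of high dimension. Each value of the operator is a singular integral over $\R^d$, and solutions behave like $\operatorname{dist}(\cdot,\partial\Omega)^{\alpha/2}$ at the boundary even for smooth data \cite{RS}.

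Neural solvers meet the first difficulty by sampling. Guo et al.\ \cite{GWYZ} replaced the discretized integral in fPINNs \cite{PLK} by a random direction and a random radius. Sheng, Wu, Yang and Yuan \cite{SWYY} used the resulting MC-fPINNs to recover $f$ from noisy values of $u$, with the same number of samples in dimensions $2$ to $10$. Their analysis bounds the loss rather than the error in $f$. It assumes $\alpha<1$ and $u\in H^2(\Omega)$, which excludes the usual boundary behaviour, and it requires a sample size exponential in $d$. Hu et al.\ \cite{HKZK} and Ma, Xie and Yin \cite{MXY} treat the radius by quadrature and sample only directions. The latter report accurate results up to $d=10^4$ with a fixed number of directions. The question behind these works is whether a number of directions independent of $d$ really suffices for the actual, singular, solutions.

For $\alpha=2$ and convex $\Omega$ the answer is classical. The variance is controlled by $\|\nabla^2u\|_{L^2(\Omega)}$, and the Miranda--Talenti inequality $\|\nabla^2u\|_{L^2(\Omega)}\le\|\Delta u\|_{L^2(\Omega)}$ bounds it by the source \cite{Ta,Ka,Gri}. That inequality comes from an integration by parts whose boundary term is a curvature. For $\alpha<2$, Plancherel's theorem leaves instead an integral over the exterior of $\Omega$, and this integral diverges when $\alpha\ge1$.

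The existing regularity theory does not fill the gap. Grubb \cite{Gru} and Abels and Grubb \cite{AG} describe the Dirichlet domain for elliptic symbols that are smooth in the frequency, on $C^{1+\tau}$ domains with $\tau>\alpha$. On Lipschitz domains there are optimal Sobolev and Besov estimates \cite{BN,CFR}, but these stop at the order $(1+\alpha)/2$ and do not give $H^\alpha$ for $\alpha\ge1$. For stable operators with singular kernels there are interior estimates on convex domains \cite{RV} and weighted estimates \cite{DR}. The constants in these results depend on $d$ and $\Omega$. We know of no earlier inequality of Miranda--Talenti type for the restricted fractional Laplacian.

Our contributions hold on all bounded convex domains and for all $0<\alpha<2$.
\begin{itemize}
\item We prove a sharp fractional Miranda--Talenti inequality (Theorem~\ref{thm:MT}). If $f\in L^2(\Omega)$, then every $A_\xi u=(-\partial_\xi^2)^{\alpha/2}u$ lies in $L^2(\Omega)$, and
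\begin{equation}\label{eq:MT}
\|A_{\xi+\eta}u-A_\xi u-A_\eta u\|_{L^2(\Omega)}^2\le 4\int_\Omega A_\xi u\,A_\eta u\qquad(\xi,\eta\in\R^d).
\end{equation}
For $\alpha=2$ this reads $\int u_{\xi\eta}^2\le\int u_{\xi\xi}u_{\eta\eta}$, and summing over pairs of coordinate vectors gives the classical inequality.
\item We show that one random direction estimates $f$ with relative variance at most $\alpha(d-1)/(d+\alpha)<\alpha$ (Theorem~\ref{thm:var}). The bound is asymptotically attained as $\alpha\to2$. For the inverse source problem it gives an error estimate for $f$ itself, with absolute constants (Theorem~\ref{thm:rate}).
\item We extend two classical consequences of the Miranda--Talenti inequality to nonlocal operators. All nondegenerate symmetric stable operators of order $\alpha$ have the same $L^2$ Dirichlet domain (Corollary~\ref{cor:stable}), and equations with measurable coefficients have strong solutions under a Cordes condition (Corollary~\ref{cor:cordes}).
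\end{itemize}

The main new step is an exact identity for the Green kernel of an interval whose endpoints move at constant speed (Lemma~\ref{lem:key}). It replaces the integration by parts. The other tools are borrowed. Reduction to chords is used for Hardy inequalities in \cite{LS}, the resolvent argument in Proposition~\ref{prop:master} goes back to \cite{BCP}, and the regularization estimates are of standard Tikhonov type \cite{EHN}.

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:method} describes the sampled losses. Section~\ref{sec:error} contains the proofs. Section~\ref{sec:ex} tests the constants on explicit examples, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Preliminary}\label{sec:pre}
\subsection{Problem Setup}
Throughout, $d\ge2$, $0<\alpha<2$, $s=\alpha/2$, and $\Omega\subset\R^d$ is open, bounded and convex, with diameter $\ell$. No smoothness of $\partial\Omega$ is assumed. For $f^*\in L^2(\Omega)$ let $u^*$ be the weak solution of
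\begin{equation}\label{eq:poisson}
(-\Delta)^{s}u^*=f^*\ \text{ in }\Omega,\qquad u^*=0\ \text{ in }\R^d\setminus\Omega .
\end{equation}
The inverse source problem is to recover $f^*$ from a measurement $u^\delta$ with $\|u^\delta-u^*\|\le\delta$. Here and below $\|\cdot\|$ and $\ip\cdot\cdot$ refer to the real space $L^2(\Omega)$, whose elements are extended by zero. We write $(\cdot,\cdot)$ for the pairing of $L^2(\R)$.

\subsection{Notations of Directional Operators and Fractional Function Spaces}
For a function $g$ of one variable $t$, put
\[
\Lambda[g]=\frac{c_s}{2}\int_\R\frac{2g(0)-g(t)-g(-t)}{|t|^{1+2s}}\,dt,\qquad c_s=\frac{\Gamma(1+2s)\sin\pi s}{\pi}.
\]
This is $(-\partial_t^2)^sg$ at $t=0$, so $\Lambda[e^{ikt}]=|k|^{2s}$. For $\xi\in\R^d$ let $D_\xi$ be the Fourier multiplier $|k\cdot\xi|^\alpha$. On test functions, $D_\xi u(p)=\Lambda[u(p+t\xi)]$. For $u\in L^2(\Omega)$ we denote by $A_\xi u$ the restriction to $\Omega$ of the distribution $D_\xi u$. Note that $A_{\lambda\xi}=|\lambda|^\alpha A_\xi$. If $\sigma$ is the uniform probability measure on $S^{d-1}$, comparison of symbols gives
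\begin{equation}\label{eq:slice}
(-\Delta)^s=\kappa\int D_\theta\,d\sigma(\theta),\qquad \kappa^{-1}=\int|\theta_d|^\alpha\,d\sigma(\theta).
\end{equation}

Let $V=\{u\in H^s(\R^d):u=0\text{ a.e.\ outside }\Omega\}$. Dilation and mollification show that $C_c^\infty(\Omega)$ is dense in $V$. Let $\E$ and $\E_\xi$ be the bilinear forms of $(-\Delta)^s$ and $D_\xi$. Then
\begin{equation}\label{eq:energy}
\E_\xi(u,u)=\frac{c_s}2\int_\R\frac{\|u(\cdot+t\xi)-u\|^2_{L^2(\R^d)}}{|t|^{1+2s}}\,dt,\qquad
c\|u\|^2\le\E_\theta(u,u)\le\E(u,u)\le\sum_{i=1}^d\E_{e_i}(u,u)
\end{equation}
for $u\in L^2(\Omega)$ and $|\theta|=1$. The lower bound, with $c=c(s,\ell)>0$, comes from the range $|t|>\ell$. Thus $(V,\E)$ is a Hilbert space. The restricted fractional Laplacian is the positive self-adjoint operator
\[
Au=\big((-\Delta)^su\big)\big|_\Omega,\qquad u\in\U:=\{u\in V: Au\in L^2(\Omega)\}.
\]
We give $\U$ the norm $\|Au\|$. It is exactly the set of solutions of \eqref{eq:poisson}.

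For a bounded interval $J$, let $V(J)$ and $\mathfrak e$ be the one-dimensional versions of $V$ and $\E$. The Green operator $G_J:L^2(\R)\to V(J)$ is defined by $\mathfrak e(G_Jh,v)=(h,v)$ for all $v\in V(J)$. Hence
\begin{equation}\label{eq:dual}
\mathfrak e(G_Jh,G_Jh)=(G_Jh,h),\qquad 2(v,h)\le \mathfrak e(v,v)+(G_Jh,h)\quad\text{for }v\in V(J).
\end{equation}
We use the classical formula for its kernel \cite{BGR,Bu}. If $J$ has endpoints $a,b$, then for $y,z\in J$
\begin{equation}\label{eq:green}
G_J(y,z)=\frac1{4^s\Gamma(s)^2}\int_0^{w(y)w(z)}\frac{r^{s-1}\,dr}{\sqrt{r+(y-z)^2}},\qquad w(y)=\frac{2(y-a)(b-y)}{|b-a|}.
\end{equation}

\section{Methodology}\label{sec:method}
Put $L_\theta=\kappa A_\theta$. By \eqref{eq:slice}, $L_\theta u$ is an unbiased estimator of $Au$ when $\theta\sim\sigma$. It is the MC-fPINN estimator with the direction sampled and the integral along the line evaluated exactly. Section~\ref{sec:radius} shows why we do not sample the radius as well. Given independent directions $\theta_1,\dots,\theta_m\sim\sigma$, shared by all points of $\Omega$ as in \cite{SWYY}, we set
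\[
\hat L=\frac1m\sum_{j=1}^mL_{\theta_j}.
\]
With a second independent sample $\theta_j'$, the unbiased residual loss of \cite{GWYZ,SWYY} becomes
\begin{equation}\label{eq:product}
\mathcal L_{equ}(u,f)=\frac1m\sum_{j=1}^m\ip{L_{\theta_j}u-f}{L_{\theta_j'}u-f}.
\end{equation}

The inverse problem is ill posed, so there we use a squared residual, a data term and a penalty:
\begin{equation}\label{eq:loss}
\hat{\mathcal L}(u,f)=\|\hat Lu-f\|^2+\varrho^{-2}\|u-u^\delta\|^2+\|\hat Lu\|^2,\qquad\varrho>0 .
\end{equation}
The directions are drawn once, and \eqref{eq:loss} is minimized over a trial class in $\U\times L^2(\Omega)$. On the unit ball, for instance, one may take the pairs $((1-|p|^2)_+^su_{NN},f_{NN})$ with two $\tanh$ networks; the first component lies in $\U$ by \cite{Gru}. The trial class and the optimizer enter our estimates only through the excess loss
\[
\mathcal R(u,f)=\hat{\mathcal L}(u,f)-\inf_{\U\times L^2(\Omega)}\hat{\mathcal L}.
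\]

\section{Error Analysis}\label{sec:error}
\subsection{Error Decomposition}
\begin{proposition}\label{prop:dec}
Suppose that $\hat L$ maps $\U$ into $L^2(\Omega)$ and is essentially self-adjoint on $\U$. Then for all $(u,f)\in\U\times L^2(\Omega)$,
\[
\|f-f^*\|\le\frac{\delta}{2\varrho}
+\underbrace{\inf_{g\in\U}\big(\|f^*-g\|^2+\varrho^2\|\hat Lg\|^2\big)^{1/2}}_{\varepsilon_{app}}
+\underbrace{\|\hat Lu^*-f^*\|}_{\varepsilon_{sta}}+\sqrt{2\mathcal R(u,f)} .
\]
\end{proposition}
\begin{proof}
Let $T$ be the closure of $\hat L$, and put $S=(1+\varrho^2T^2)^{-1}$, $u_\varrho=Su^\delta$ and $f_\varrho=Tu_\varrho$. Completing the square, and using that $\U$ is a core for $T$, we find
\[
\mathcal R(u,f)=\|Tu-f\|^2+\varrho^{-2}\|u-u_\varrho\|^2+\|Tu-f_\varrho\|^2\ge\tfrac12\|f-f_\varrho\|^2 .
\]
Next,
\[
f_\varrho-f^*=TS(u^\delta-u^*)-(1-S)f^*+S(Tu^*-f^*).
\]
The spectral theorem gives $\|TS\|\le1/(2\varrho)$, $\|S\|\le1$ and $\|(1-S)f^*\|^2\le\ip{(1-S)f^*}{f^*}=\varepsilon_{app}^2$.
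\end{proof}

The hypothesis of this proposition and the bounds on both errors will follow from the Miranda--Talenti inequality, which we prove in the next two subsections.

\subsection{Green Kernels of Moving Intervals}
We first continue \eqref{eq:green} beyond the interval. Let $a\ne b$, in either order, and let $J$ be the open interval between them. Let $\epsilon(y)=-1$ to the left of $J$ and $\epsilon(y)=1$ elsewhere. For $y,z\in\R$ define
\begin{equation}\label{eq:H}
H_{a,b}(y,z)=\frac{\epsilon(y)\epsilon(z)}{4^s\Gamma(s)^2}\int_0^{(w(y)w(z))_+}\frac{r^{s-1}\,dr}{\sqrt{r+(y-z)^2}},
\end{equation}
and set $H_{a,a}=0$. Fix $\vartheta$ with $s<\vartheta<\min(1,2s)$. Since $\sqrt{r+(y-z)^2}\ge r^{\vartheta/2}|y-z|^{1-\vartheta}$,
\begin{equation}\label{eq:Hbound}
|H_{a,b}(y,z)|\le C\,|w(y)w(z)|^{s-\vartheta/2}\,|y-z|^{\vartheta-1}.
\end{equation}

\begin{lemma}\label{lem:pos}
If $h$ is bounded and compactly supported, then $(H_{a,b}h,h)\ge(G_Jh,h)\ge0$.
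\end{lemma}
\begin{proof}
By translation and scaling we may take $J=(-1,1)$. The kernel equals $G_J$ on $J\times J$ and vanishes when exactly one variable is in $J$. For $|y|,|z|>1$, the relation $w(1/y)=-w(y)/y^2$ gives
\[
H_{a,b}(y,z)=\sgn(yz)\,|yz|^{2s-1}G_J(1/y,1/z).
\]
Hence $(H_{a,b}h,h)=(G_Jh,h)+(G_Jh^*,h^*)$, where $h^*(y)=\sgn(y)|y|^{-1-2s}h(1/y)\mathbf 1_J(y)$ is bounded. Both terms are nonnegative.
\end{proof}

\begin{lemma}\label{lem:key}
Let $a(t)=a_0+a_1t$ and $b(t)=b_0+b_1t$ with $a_0<b_0$. Let $\lambda,\lambda'\in\R$ and $\varphi,\psi\in C_c^\infty(a_0,b_0)$, and put
\[
\gamma(t)=\iint H_{a(t),b(t)}(y+\lambda t,z+\lambda't)\,\varphi(y)\psi(z)\,dy\,dz .
\]
Then the integral $\Lambda[\gamma]$ converges absolutely, and $\Lambda[\gamma]=|\lambda-\lambda'|^{2s}(\varphi,\psi)$.
\end{lemma}
\begin{proof}
\emph{Step 1: convergence and reductions.} Let $c=(a+b)/2$ and $r=(b-a)/2$. For small $|t|$ the translated supports stay inside the interval, and scaling gives
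\begin{equation}\label{eq:smooth}
\gamma(t)=r(t)^{1+2s}\iint G_{(-1,1)}(Y,Z)\,\varphi\big(c(t)+r(t)Y-\lambda t\big)\,\psi\big(c(t)+r(t)Z-\lambda't\big)\,dY\,dZ .
\end{equation}
So $\gamma$ is smooth near $0$. For all $t$, \eqref{eq:Hbound} gives
\[
|\gamma(t)|\le C\Big(\frac{1+t^2}{|b(t)-a(t)|}\Big)^{2s-\vartheta}.
\]
Since $0<2s-\vartheta<s$, this bound is locally integrable and grows with an exponent less than $2s$. Thus $\Lambda[\gamma]$ converges absolutely.

The same estimates hold locally uniformly for complex $s$ with $0<\operatorname{Re}s<1$. So $\Lambda[\gamma]$ is holomorphic in this strip, and it suffices to treat real $s<1/2$. For such $s$ we have $|H_{a,b}(y,z)|\le I(y-z)$, where
\[
I(y)=\frac1{4^s\Gamma(s)^2}\int_0^\infty\frac{r^{s-1}\,dr}{\sqrt{r+y^2}}=\frac{\Gamma(\frac12-s)}{4^s\sqrt\pi\,\Gamma(s)}\,|y|^{2s-1}
\]
is the Riesz kernel, whose symbol is $|k|^{-2s}$. Therefore $\gamma$ is bounded independently of the slopes $a_1,b_1,\lambda,\lambda'$. By \eqref{eq:smooth} and dominated convergence, $\Lambda[\gamma]$ depends continuously on these slopes. We may thus assume that they are distinct.

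\emph{Step 2: a pointwise identity.} Let $y(t)=y_0+\lambda t$ and $z(t)=z_0+\lambda't$ with distinct $y_0,z_0\in(a_0,b_0)$. Assume that the six times at which two of $a,b,y,z$ coincide are distinct, as is true for almost every $(y_0,z_0)$. We claim that
\begin{equation}\label{eq:pointwise}
\Lambda\big[H_{a(t),b(t)}(y(t),z(t))\big]=0 .
\end{equation}
Put
\[
P=(y-a)(b-z),\qquad Q=(z-a)(b-y),\qquad \chi=\frac{P}{Q-P}.
\]
Then $Q-P=(z-y)(b-a)$ and $w(y)w(z)=4\chi(1+\chi)(z-y)^2$. Hence
\begin{equation}\label{eq:Theta}
H_{a,b}(y,z)=|z-y|^{2s-1}\Theta,\qquad\Theta=\epsilon(y)\epsilon(z)\Phi(\chi),
\end{equation}
where $\Phi$ is continuous, vanishes on $[-1,0]$, and satisfies
\[
\Phi'(\chi)=\Gamma(s)^{-2}\sgn(\chi)\,(\chi(1+\chi))^{s-1}\quad\text{off }[-1,0],\qquad\Phi(+\infty)=\Phi(-\infty)<\infty .
\]
The value of $\Theta$ does not change when $a,b,y,z$ are multiplied by a common nonzero number.

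Since $I$ is a fundamental solution and $y_0\neq z_0$, we have $\Lambda[|z(t)-y(t)|^{2s-1}]=0$. Writing $\Theta_0$ for the value of $\Theta$ at $t=0$, the left side of \eqref{eq:pointwise} is therefore
\[
c_s\int_\R|t|^{-1-2s}\,|z(t)-y(t)|^{2s-1}(\Theta_0-\Theta)\,dt .
\]
We substitute $t=1/\tau$ and multiply the four points by $\tau$. For the rest of this step,
\[
a=a_0\tau+a_1,\qquad b=b_0\tau+b_1,\qquad y=y_0\tau+\lambda,\qquad z=z_0\tau+\lambda' .
\]
The integral becomes $\int_\R|z-y|^{2s-1}(\Theta_0-\Theta)\,d\tau$.

As a function of $\tau$, $\Theta$ is smooth away from the six crossing points, and it is continuous at them. Indeed, at the four zeros of $PQ$ we have $\Phi(\chi)=0$. At the two zeros of $Q-P$ we have $|\chi|\to\infty$, while $\epsilon(y)\epsilon(z)$ is locally constant. Also $\Theta_0-\Theta=O(1/|\tau|)$ at infinity. As $2s<1$, integration by parts reduces \eqref{eq:pointwise} to
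\begin{equation}\label{eq:byparts}
\int_\R\sgn(z-y)\,|z-y|^{2s}\,\Theta'\,d\tau=0 .
\end{equation}
We have $\chi'=W/(Q-P)^2$, where $W=P'Q-PQ'$ is a real polynomial of degree at most two. So the integrand in \eqref{eq:byparts} equals
\[
\Gamma(s)^{-2}\,\varsigma\,|PQ|^{s-1}|b-a|^{-2s}\,W,\qquad
\varsigma=\epsilon(y)\epsilon(z)\sgn(P)\sgn(b-a)\,\mathbf 1_{\{PQ>0\}} .
\]

The five affine functions $y-a$, $b-y$, $z-a$, $b-z$, $b-a$ have positive slopes. With principal powers, the function
\[
\Psi(\tau)=(y-a)^{s-1}(b-y)^{s-1}(z-a)^{s-1}(b-z)^{s-1}(b-a)^{-2s}\,W
\]
is thus holomorphic in the upper half-plane. Its singularities on $\R$ are integrable, and $\Psi=O(|\tau|^{2s-2})$ at infinity. Cauchy's theorem gives $\int_\R\Psi\,d\tau=0$.

On the real axis $\Psi=e^{i\pi\phi}|PQ|^{s-1}|b-a|^{-2s}W$. The phase $\phi$ and the sign $\varsigma$ depend only on the order of $a,b$ and on how many of $y,z$ lie between them:
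\[
\begin{array}{c|ccc|ccc}
 &\multicolumn{3}{c|}{a<b}&\multicolumn{3}{c}{b<a}\\
\text{points between}&2&1&0&0&1&2\\\hline
\phi&0&s-1&2s-2&-2&s-3&2s-4\\
\varsigma&1&0&-1&1&0&-1
\end{array}
\]
In each column $\sin\pi(\phi-s)=-\varsigma\sin\pi s$. The integrand in \eqref{eq:byparts} is therefore a constant multiple of $\operatorname{Im}(e^{-i\pi s}\Psi)$. This proves \eqref{eq:pointwise}.

\emph{Step 3: the diagonal.} Let
\[
R_t(y,z)=I\big(y-z+(\lambda-\lambda')t\big)-H_{a(t),b(t)}(y+\lambda t,z+\lambda't).
\]
For small $|t|$ and $(y,z)\in\operatorname{supp}\varphi\times\operatorname{supp}\psi$, this is the integral in \eqref{eq:green} taken from a positive lower limit to $\infty$. So it is smooth in $(t,y,z)$ there. For all $t$ we have $|R_t|\le2I(y-z+(\lambda-\lambda')t)$. Hence $\Lambda$ commutes with the integration of $R_t$ against $\varphi(y)\psi(z)$. By Step 2, $\Lambda[R_t(y,z)]=0$ for almost every $(y,z)$. Only the Riesz kernel contributes, and with the unitary Fourier transform
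\[
\Lambda[\gamma]=\Lambda\Big[\int_\R|k|^{-2s}e^{ik(\lambda-\lambda')t}\,\overline{\hat\varphi(k)}\,\hat\psi(k)\,dk\Big]=|\lambda-\lambda'|^{2s}(\varphi,\psi).\qedhere
\]
\end{proof}

\subsection{The Fractional Miranda--Talenti Inequality}
Fix a unit vector $\eta$ and orthonormal coordinates $(x,y)\in\R^{d-1}\times\R$ in which $\eta=e_d$. Then
\[
\Omega=\{(x,y):x\in\omega,\ a(x)<y<b(x)\},
\]
where $\omega$ is open and convex, $a$ is convex and $b$ is concave. Write $F_x=F(x,\cdot)$. Let $G_x$ be the Green operator of the chord $(a(x),b(x))$, and let $G_x=0$ for $x\notin\omega$. Define $G$ by $(GF)_x=G_xF_x$. This operator is bounded, self-adjoint and nonnegative on $L^2(\Omega)$. It satisfies $A_\eta GF=F$, so it is injective.

\begin{lemma}\label{lem:smoothmaster}
Let $\xi\in\R^{d-1}$ and $\zeta_i=(\xi,\lambda_i)$ for $1\le i\le n$. Let $\psi_i\in C_c^\infty(\Omega)$ and $F=\sum_i\psi_i$. Then
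\[
\sum_i\ip{GF}{D_{\zeta_i}\psi_i}\ge\frac12\sum_{i,j}|\lambda_i-\lambda_j|^\alpha\ip{\psi_i}{\psi_j}.
\]
\end{lemma}
\begin{proof}
Let $v=GF$. At almost every $x\in\omega$ both $a$ and $b$ are differentiable. For such $x$ and all $t\in\R$ put
\[
a_x(t)=a(x)+t\,\xi\cdot\nabla a(x),\qquad b_x(t)=b(x)+t\,\xi\cdot\nabla b(x),
\]
\[
h_{x,t}(y)=\sum_i\psi_i(x,y-\lambda_it),\qquad\gamma_x(t)=\big(H_{a_x(t),b_x(t)}h_{x,t},h_{x,t}\big)\ge0 .
\]
If $x+t\xi\in\omega$, convexity shows that the chord over $x+t\xi$ lies in $(a_x(t),b_x(t))$. Otherwise $v_{x+t\xi}=0$. In both cases \eqref{eq:dual} and Lemma~\ref{lem:pos} give
\[
2(v_{x+t\xi},h_{x,t})\le\mathfrak e(v_{x+t\xi},v_{x+t\xi})+\gamma_x(t).
\]
We integrate over $x\in\omega$. The left side becomes $2g(t)$, where $g(t)=\sum_i\ip{v}{\psi_i(\cdot-t\zeta_i)}$. On the right,
\[
\int_\omega\mathfrak e(v_{x+t\xi},v_{x+t\xi})\,dx\le\int_{\R^{d-1}}\mathfrak e(v_x,v_x)\,dx=\int_\omega\gamma_x(0)\,dx=g(0).
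\]
It follows that
\[
g(0)-g(t)\ge\frac12\int_\omega\big(\gamma_x(0)-\gamma_x(t)\big)\,dx\qquad(t\in\R).
\]
Adding the inequalities for $t$ and $-t$ and integrating against $|t|^{-1-2s}$, we get $\Lambda[g]\ge\frac12\int_\omega\Lambda[\gamma_x]\,dx$.

To justify the exchange of integrals, note that only a compact set of $x$ contributes. On it $\nabla a$ and $\nabla b$ are bounded, and the supports of the $\psi_i(x,\cdot)$ stay a fixed distance from the ends of the chords. By \eqref{eq:smooth}, $\gamma_x''$ is then bounded on some interval $|t|\le t_0$, uniformly in $x$. On $|t|>t_0$ Tonelli's theorem applies, because $\gamma_x\ge0$.

Finally $\Lambda[g]=\sum_i\ip{v}{D_{\zeta_i}\psi_i}$, and Lemma~\ref{lem:key} gives $\Lambda[\gamma_x]=\sum_{i,j}|\lambda_i-\lambda_j|^\alpha(\psi_i(x,\cdot),\psi_j(x,\cdot))$.
\end{proof}

The next lemma lets us pass to rough functions. Its constant does not enter the final estimates.

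\begin{lemma}\label{lem:bounded}
The operator $G$ is bounded on $V$.
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:green}, most easily in the form \eqref{eq:Theta}, we obtain for $y,z\in(a,b)$
\[
\partial_bG_{(a,b)}(y,z)=\frac{(y-a)^s(z-a)^s}{\Gamma(s)^2(b-a)^{2s}}\,(b-y)^{s-1}(b-z)^{s-1}.
\]
Let $\mathsf k(y)=y^{s-1}\mathbf 1_{(0,\ell)}(y)$. Since $\vartheta<2s$, we have $\mathsf k\in L^{2/(2-\vartheta)}(\R)$. For $a<b'<b\le a+\ell$, the inequalities of H\"older and Young give
\[
\big|\big((G_{(a,b)}-G_{(a,b')})h,h\big)\big|\le C\int_{b'}^b(\mathsf k*|h|)^2
\le C(b-b')^\vartheta\,\|\mathsf k*|h|\|^2_{L^{2/(1-\vartheta)}}\le C(b-b')^\vartheta\|h\|_{L^2}^2 .
\]
The left endpoint is treated in the same way. Comparing two chords with the convex hull of their union, we see that $G_x$ is $\vartheta$-H\"older in the pair $(a(x),b(x))$, in the operator norm of $L^2(\R)$.

Fix a unit vector $\xi\in\R^{d-1}$, and for $x\in\omega$ let $\rho(x)=\sup\{r: x\pm r\xi\in\omega\}$. The oscillations of $a$ and $b$ are at most $\ell$. By convexity, each of them changes by at most $\ell|t|/\rho(x)$ between $x$ and $x+t\xi$ when $|t|<\rho(x)$. Therefore
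\[
\|G_{x+t\xi}-G_x\|_{L^2\to L^2}\le C\min\big(1,|t|/\rho(x)\big)^\vartheta\qquad(t\in\R).
\]
Let $F\in V$ and $v=GF$. We insert
\[
v_{x+t\xi}-v_x=G_{x+t\xi}(F_{x+t\xi}-F_x)+(G_{x+t\xi}-G_x)F_x
\]
into \eqref{eq:energy}. Since $\vartheta>s$, this yields
\[
\E_{(\xi,0)}(v,v)\le C\,\E_{(\xi,0)}(F,F)+C\int_\omega\rho(x)^{-2s}\|F_x\|_{L^2}^2\,dx .
\]
For each $x$, $F_{x+t\xi}$ vanishes for all $t>\rho(x)$ or for all $t<-\rho(x)$. So the last integral is at most $C\E_{(\xi,0)}(F,F)$. Also $\E_\eta(v,v)=\ip vF\le C\|F\|^2$. Summing over the coordinate directions proves the lemma.
\end{proof}

\begin{proposition}\label{prop:master}
Let $u\in\U$ and $|\eta|=1$.
\begin{itemize}
\item[(i)] $A_\eta u\in L^2(\Omega)$ and $\|A_\eta u\|\le2^{2-\alpha}\|Au\|$.
\item[(ii)] Let $\xi\perp\eta$ and $\zeta_i=\xi+\lambda_i\eta$ for $1\le i\le n$. If $\psi_i\in L^2(\Omega)$ and $\sum_i\psi_i=A_\eta u$, then
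\[
2\sum_i\ip{A_{\zeta_i}u}{\psi_i}\ge\sum_{i,j}|\lambda_i-\lambda_j|^\alpha\ip{\psi_i}{\psi_j}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:smoothmaster} and \ref{lem:bounded} and density,
\begin{equation}\label{eq:V}
2\sum_i\E_{\zeta_i}(GF,\psi_i)\ge\sum_{i,j}|\lambda_i-\lambda_j|^\alpha\ip{\psi_i}{\psi_j}\qquad\text{whenever }\psi_i\in V,\ F=\sum_i\psi_i .
\end{equation}

(i) For $\theta=(\theta',\theta_d)\in S^{d-1}$, apply \eqref{eq:V} to the two vectors $(\theta',\pm\theta_d)$ with $\psi_1=\psi_2=F/2$. Integrating against $\kappa\,d\sigma(\theta)$ gives
\[
\E(GF,F)\ge2^{\alpha-2}\|F\|^2\qquad(F\in V).
\]
By the Lax--Milgram lemma in $(V,\E)$, for each $\varepsilon>0$ there is $F_\varepsilon\in V$ with $GF_\varepsilon+\varepsilon F_\varepsilon=u$. It satisfies
\[
2^{\alpha-2}\|F_\varepsilon\|^2\le\E(u,F_\varepsilon)=\ip{Au}{F_\varepsilon},
\]
so $\|F_\varepsilon\|\le2^{2-\alpha}\|Au\|$. A weak limit point $F$ as $\varepsilon\to0$ obeys the same bound and satisfies $GF=u$. Thus $F=A_\eta u$, which proves (i). Since $G$ is nonnegative and injective, the spectral theorem also shows that $F_\varepsilon=(G+\varepsilon)^{-1}GF\to F$ strongly in $L^2(\Omega)$.

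(ii) Part (i) holds in every direction. Hence $A_{\zeta}u\in L^2(\Omega)$ and $\E_\zeta(u,\psi)=\ip{A_\zeta u}\psi$ for all $\zeta\in\R^d$ and $\psi\in V$. By density we may assume $\psi_2,\dots,\psi_n\in C_c^\infty(\Omega)$. Apply \eqref{eq:V} to $\psi_1^\varepsilon=F_\varepsilon-\sum_{i\ge2}\psi_i$ and $\psi_i^\varepsilon=\psi_i$ for $i\geq2$. As $GF_\varepsilon=u-\varepsilon F_\varepsilon$, half of its left side equals
\[
\sum_i\ip{A_{\zeta_i}u}{\psi_i^\varepsilon}-\varepsilon\,\E_{\zeta_1}(F_\varepsilon,F_\varepsilon)-\varepsilon\sum_{i\ge2}\ip{F_\varepsilon}{(D_{\zeta_i}-D_{\zeta_1})\psi_i}.
\]
The second term is nonpositive and the third tends to zero. Since $\psi_1^\varepsilon\to\psi_1$ in $L^2(\Omega)$, the claim follows.
\end{proof}

We can now state the main inequality for any number of directions. Let $|\zeta\wedge\zeta'|$ denote the area of the parallelogram spanned by $\zeta$ and $\zeta'$.

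\begin{theorem}[Fractional Miranda--Talenti inequality]\label{thm:MT}
Let $\Omega$ be bounded and convex, $0<\alpha<2$ and $u\in\U$. Then $A_\zeta u\in L^2(\Omega)$ for every $\zeta\in\R^d$. If $\zeta_0,\dots,\zeta_n$, $n\ge1$, are pairwise linearly independent vectors in a two-dimensional subspace, then the matrix $M=(|\zeta_i\wedge\zeta_j|^\alpha)_{i,j}$ is invertible and
\begin{equation}\label{eq:det}
\sum_{i,j=0}^n(M^{-1})_{ij}\,\ip{A_{\zeta_i}u}{A_{\zeta_j}u}\ge0 .
\end{equation}
Moreover \eqref{eq:MT} holds for all $\xi,\eta\in\R^d$.
\end{theorem}
\begin{proof}
The statement is unchanged when a vector $\zeta_i$ is multiplied by a nonzero number. So we may take $\zeta_0=\eta$ and $\zeta_i=\xi+\lambda_i\eta$, with $\xi,\eta$ orthonormal and the $\lambda_i$ distinct. Then $M_{00}=0$, $M_{0i}=1$ and $M_{ij}=|\lambda_i-\lambda_j|^\alpha$ for $i,j\ge1$. If $Mv=0$, then $\sum_{j\ge1}v_j=0$ and
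\[
0=\sum_{i,j\ge1}M_{ij}v_iv_j=-c_s\int_\R\Big|\sum_{j\ge1}v_je^{i\lambda_jt}\Big|^2\frac{dt}{|t|^{1+2s}} .
\]
Thus $v_j=0$ for $j\ge1$, and then $v_0=0$. So $M$ is invertible.

Put $\psi_i=\sum_j(M^{-1})_{ij}A_{\zeta_j}u$. Then $A_\eta u=\sum_{i\ge1}\psi_i$, and $A_{\zeta_i}u=\psi_0+\sum_{j\ge1}M_{ij}\psi_j$ for $i\ge1$. These relations show that the left side of \eqref{eq:det} equals
\[
\ip{A_\eta u}{\psi_0}+\sum_{i\ge1}\ip{A_{\zeta_i}u}{\psi_i}=2\sum_{i\ge1}\ip{A_{\zeta_i}u}{\psi_i}-\sum_{i,j\ge1}M_{ij}\ip{\psi_i}{\psi_j}.
\]
This is nonnegative by Proposition~\ref{prop:master}.

Now let $\xi,\eta$ be any independent vectors, and apply \eqref{eq:det} to $\xi,\eta,\xi+\eta$. All off-diagonal entries of $M$ are equal, so the quadratic form of $M^{-1}$ is a positive multiple of
\[
(X+Y+Z)^2-2(X^2+Y^2+Z^2)=4XY-(Z-X-Y)^2 .
\]
This gives \eqref{eq:MT}. For dependent $\xi,\eta$, \eqref{eq:MT} reduces to the triangle inequality for $|\cdot|^s$ on $\R$.
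\end{proof}

For three directions and $\alpha=2$, the integrand in \eqref{eq:det} is a positive multiple of the determinant of the Hessian restricted to the plane. So \eqref{eq:det} says that a fractional Hessian determinant has nonnegative integral. The indefinite form with kernel $|\zeta\wedge\zeta'|^\alpha$ is known from representation theory; see \cite{MP}.

We record two consequences of \eqref{eq:MT}:
\begin{equation}\label{eq:cont}
\ip{A_\xi u}{A_\eta u}\ge0,\qquad\|A_{\xi+\eta}u-A_\xi u\|\le\|A_\eta u\|+2\|A_\xi u\|^{1/2}\|A_\eta u\|^{1/2}.
\end{equation}
The first is a nonlocal version of the acute angle inequality of Ladyzhenskaya and Sobolevskii. It shows that the loss \eqref{eq:product} is convex in $u\in\U$ for \emph{every} draw of the directions. The second shows that $\xi\mapsto A_\xi u$ is continuous in $L^2(\Omega)$ and that $\xi\mapsto\|A_\xi u\|^{1/2}$ is subadditive.

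\begin{corollary}\label{cor:stable}
Let $\mu$ be a finite nonzero positive measure on $S^{d-1}$, and let $A_\mu u=\int A_\theta u\,d\mu(\theta)$.
\begin{itemize}
\item[(i)] $A_\mu$ is essentially self-adjoint on $\U$. In particular, the hypothesis of Proposition~\ref{prop:dec} always holds.
\item[(ii)] If the support of $\mu$ spans $\R^d$, then $A_\mu:\U\to L^2(\Omega)$ is an isomorphism.
\end{itemize}
\end{corollary}
\begin{proof}
(i) By Proposition~\ref{prop:master} and \eqref{eq:energy}, $A_\mu:\U\to L^2(\Omega)$ is bounded and symmetric, and $\ip{A_\mu u}u\ge c\|u\|^2$. It suffices to show that its range is dense. Let $T_\tau=\tau A+(1-\tau)A_\mu$ for $0<\tau\le1$. By \eqref{eq:slice} and \eqref{eq:cont} we have $\ip{Au}{A_\mu u}\ge0$, so $\|T_\tau u\|\ge\tau\|Au\|$. The method of continuity shows that every $T_\tau$ is an isomorphism.

Given $h\in L^2(\Omega)$, let $u_\tau=T_\tau^{-1}h$. Both $u_\tau$ and $\tau Au_\tau$ are bounded in $L^2(\Omega)$. For $v\in\U$ we have $\ip{\tau Au_\tau}v=\tau\ip{u_\tau}{Av}\to0$ as $\tau\to0$. Hence $A_\mu u_\tau\to h$ weakly, and the range is dense.

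(ii) It remains to prove $\|Au\|\le C\|A_\mu u\|$. Normalize $u$ so that $\max_{|\theta|=1}\|A_\theta u\|=1$. Then $\|Au\|\le\kappa$. Choose a basis $\xi_1,\dots,\xi_d$ in the support of $\mu$. By subadditivity, $\|A_{\xi_i}u\|\ge c$ for some $i$, with $c>0$ depending only on the basis and $\alpha$. By \eqref{eq:cont}, $\|A_\theta u-A_{\xi_i}u\|\le3|\theta-\xi_i|^s$ when $|\theta-\xi_i|\le1$. So there is a cap $B_i$ about $\xi_i$, of radius independent of $u$, such that $\ip{A_\theta u}{A_{\theta'}u}\ge c^2/2$ for $\theta,\theta'\in B_i$. All other pairs contribute nonnegative terms. Hence $\|A_\mu u\|^2\ge\frac12c^2\min_i\mu(B_i)^2>0$.
\end{proof}

For example, the Dirichlet problems for $(-\Delta)^s$ and for $\sum_i(-\partial_i^2)^s$ with $L^2$ sources have the same set of solutions on every bounded convex domain.

\subsection{Statistical Error}
\begin{theorem}\label{thm:var}
Let $\Omega$ be bounded and convex and $0<\alpha<2$. For every $u\in\U$,
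\begin{equation}\label{eq:var}
\int_{S^{d-1}}\|L_\theta u-Au\|^2\,d\sigma(\theta)\le\frac{\alpha(d-1)}{d+\alpha}\,\|Au\|^2 .
\end{equation}
Consequently $\mathbb E\|\hat Lu-Au\|^2\le\frac\alpha m\|Au\|^2$, and in particular $\mathbb E\,\varepsilon_{sta}^2\le\frac\alpha m\|f^*\|^2$.
\end{theorem}
\begin{proof}
The map $U(\theta)=L_\theta u$ is even and continuous with values in $L^2(\Omega)$, and its mean is $Au$.

\emph{Step 1: one great circle.} Choose $N$ points on a great circle, at the angles $\pi j/N$ for $0\le j<N$. The matrix in Theorem~\ref{thm:MT} is the circulant $M_{ij}=|\sin(\pi(i-j)/N)|^{2s}$. We use the absolutely convergent series
\[
|\sin t|^{2s}=\sum_{n\in\mathbb Z}q_ne^{2int},\qquad q_n=\frac{(-1)^n\,\Gamma(1+2s)}{4^s\,\Gamma(1+s+n)\,\Gamma(1+s-n)} .
\]
Here $q_{-n}=q_n$, $q_0>0$ and $q_{n+1}/q_n=(n-s)/(n+1+s)$. Thus $q_1=-\frac s{1+s}q_0$, and $q_1\le q_n<0$ for $n\ne0$. The eigenvalues of $M/N$ are $\hat M_j=\sum_{n\equiv j\ (\mathrm{mod}\ N)}q_n$. Hence $\hat M_0\to q_0$ as $N\to\infty$, and
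\[
0<-\hat M_j\le|q_1|+\sum_{|n|\ge N/2}|q_n|\qquad(0<j<N).
\]
Let $\hat U_j$ be the discrete Fourier coefficients of the $N$ values of $U$. Inequality \eqref{eq:det} says that $\sum_j\|\hat U_j\|^2/\hat M_j\ge0$. Therefore
\[
\sum_{j\ne0}\|\hat U_j\|^2\le\Big(\frac s{1+s}+o(1)\Big)\|\hat U_0\|^2 .
\]
Let $N\to\infty$ and use Parseval's identity. If $\theta,\theta'$ are independent and uniform on the circle, we obtain
\begin{equation}\label{eq:circle}
(1+s)\,\mathbb E\|U(\theta)\|^2\le(1+2s)\,\mathbb E\ip{U(\theta)}{U(\theta')}.
\end{equation}
For $d=2$ this is \eqref{eq:var}.

\emph{Step 2: averaging over circles.} Let $d\ge3$ and $\nu=(d-2)/2$. Choose the circle uniformly at random. Then \eqref{eq:circle} still holds, the law of $(\theta,\theta')$ is rotation invariant, and the angle $t$ between the two points is uniform on $[0,\pi]$. Let $v_n$ be the mean square norm of the component of $U$ of degree $2n$ in spherical harmonics. Then $v_0=\|Au\|^2$, and $\Sigma=\sum_{n\ge1}v_n$ is the left side of \eqref{eq:var}. The Funk--Hecke formula \cite{DX} gives
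\[
\mathbb E\ip{U(\theta)}{U(\theta')}=\sum_{n\ge0}p_nv_n,\qquad p_n=\frac1\pi\int_0^\pi\frac{C^\nu_{2n}(\cos t)}{C^\nu_{2n}(1)}\,dt .
\]
The Gegenbauer polynomials satisfy $C_k^\nu(\cos t)=\sum_{j=0}^k\frac{(\nu)_j(\nu)_{k-j}}{j!\,(k-j)!}\cos((k-2j)t)$ and $C_k^\nu(1)=(2\nu)_k/k!$. It follows that $p_0=1$ and
\[
p_n=\frac{(\nu)_n\,(\frac12)_n}{(\nu+\frac12)_n\,n!}\le p_1=\frac{d-2}{2(d-1)}\qquad(n\ge1).
\]
So \eqref{eq:circle} yields $(1+s)(v_0+\Sigma)\le(1+2s)(v_0+p_1\Sigma)$, which rearranges to \eqref{eq:var}. The bound for $\hat L$ follows from the independence of the $\theta_j$.
\end{proof}

As in the second order theory \cite{Ta}, an explicit constant allows rough coefficients.

\begin{corollary}[Cordes condition]\label{cor:cordes}
Let $K$ be measurable on $\Omega\times S^{d-1}$, with $\int K(p,\theta)\,d\sigma(\theta)=1$ for a.e.\ $p$ and
\[
q^2:=\frac{\alpha(d-1)}{d+\alpha}\ \operatorname*{ess\,sup}_{p\in\Omega}\int(K(p,\theta)-1)^2\,d\sigma(\theta)<1 .
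\]
Then for every $f\in L^2(\Omega)$ there is a unique $u\in\U$ such that $\int K(p,\theta)L_\theta u(p)\,d\sigma(\theta)=f(p)$ for a.e.\ $p\in\Omega$. It satisfies $\|Au\|\le\|f\|/(1-q)$.
\end{corollary}
\begin{proof}
The left side of the equation differs from $Au$ by $\int(K-1)(L_\theta u-Au)\,d\sigma$. By the Cauchy--Schwarz inequality and \eqref{eq:var}, this has norm at most $q\|Au\|$. A Neumann series finishes the proof.
\end{proof}

If one puts $\alpha=2$ and $K=1+\frac{d+2}2\,\theta\cdot B(p)\theta$ with $B$ symmetric and trace free, the hypothesis becomes $\operatorname{ess\,sup}\operatorname{tr}B^2<d/(d-1)$. This is exactly the Cordes condition for the coefficient matrix $\mathrm{Id}+B$.

\subsection{Approximation Error}
\begin{lemma}\label{lem:app}
For every $f^*\in L^2(\Omega)$ we have $\mathbb E\,\varepsilon_{app}^2\to0$ as $\varrho\to0$, uniformly in $m$. If $f^*$ lies in the domain of $A^\beta$ with $0<\beta\le1$, then $\mathbb E\,\varepsilon_{app}^2\le3\varrho^{2\beta}\|A^\beta f^*\|^2$.
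\end{lemma}
\begin{proof}
For a fixed $g\in\U$, Theorem~\ref{thm:var} gives $\mathbb E\|\hat Lg\|^2\le(1+\alpha/m)\|Ag\|^2\le3\|Ag\|^2$. With $g=(1+3\varrho^2A^2)^{-1}f^*$ we get
\[
\mathbb E\,\varepsilon_{app}^2\le\|f^*-g\|^2+3\varrho^2\|Ag\|^2=\ip{3\varrho^2A^2(1+3\varrho^2A^2)^{-1}f^*}{f^*}.
\]
Both claims follow from the spectral theorem and the inequality $x/(1+x)\le\min(1,x^\beta)$.
\end{proof}

\subsection{Convergence Rate for the Inverse Source Problem}
\begin{theorem}\label{thm:rate}
Let $\Omega\subset\R^d$ be bounded and convex, $0<\alpha<2$ and $m\ge1$. Suppose $\|u^\delta-u^*\|\le\delta$ and $\|A^\beta f^*\|\le B_f$, where $0<\beta\le1$ and $\delta,B_f>0$. Take $\varrho=(\delta/B_f)^{1/(1+\beta)}$ in \eqref{eq:loss}. Then every pair $(\hat u,\hat f)\in\U\times L^2(\Omega)$ that depends measurably on the sampled directions satisfies
\[
\big(\mathbb E\|\hat f-f^*\|^2\big)^{1/2}\le3\,B_f^{\frac1{1+\beta}}\,\delta^{\frac\beta{1+\beta}}+\sqrt{\frac\alpha m}\,\|f^*\|+\big(2\,\mathbb E\,\mathcal R(\hat u,\hat f)\big)^{1/2}.
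\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:dec} applies by Corollary~\ref{cor:stable}. We take the root mean square of each term and insert Theorem~\ref{thm:var} and Lemma~\ref{lem:app}. For the stated $\varrho$, the sum $\delta/(2\varrho)+\sqrt3\,\varrho^\beta B_f$ equals $(\frac12+\sqrt3)B_f^{1/(1+\beta)}\delta^{\beta/(1+\beta)}$.
\end{proof}

Thus $m\ge\alpha/\varepsilon^2$ directions keep the relative sampling error below $\varepsilon$. This number depends neither on $d$ nor on the size of the networks, even though the networks are trained on the same directions.

The first term is optimal up to the factor $3$. Indeed, let $Ae=\lambda e$ with $\|e\|=1$, and let $\delta=B_f\lambda^{-1-\beta}$. The two sources $\pm B_f\lambda^{-\beta}e$ are both compatible with $u^\delta=0$, and each has norm $B_f^{1/(1+\beta)}\delta^{\beta/(1+\beta)}$.

\section{Examples}\label{sec:ex}
All computations in this section are exact.

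\subsection{The benchmark on the unit ball}
The test problem of \cite{SWYY} is $u^*=(1-|p|^2)_+^{1+s}$ on the unit ball. Applying the one-dimensional formula of \cite{Dy} on each chord gives
\[
A_\theta u^*(p)=(1+s)\,\Gamma(1+\alpha)\,\big(1-|p|^2-\alpha(p\cdot\theta)^2\big).
\]
The variance of $(p\cdot\theta)^2$ under $\sigma$ is $2(d-1)|p|^4/(d^2(d+2))$, and the mean of $|p|^{k}$ over the ball is $d/(d+k)$. Hence
\[
\frac{\int\|L_\theta u^*-f^*\|^2\,d\sigma}{\|f^*\|^2}=\frac{\alpha(d-1)}{d+\alpha+d\,\dfrac{(2-\alpha)(4-\alpha)}{2\alpha}} .
\]
So the constant in \eqref{eq:var} is asymptotically attained as $\alpha\to2$, uniformly in $d$. For $d=10$ and $\alpha=1.5$ the ratio is about $0.86$, and our bound is about $1.17$.

\subsection{Oscillating solutions}
Let $\Omega$ be any bounded convex domain and let $\xi,\eta$ be independent. Choose $k\perp\xi+\eta$ with $k\cdot\xi=1$, and put $u_N=\varphi(p)\cos(Nk\cdot p)$ with $0\ne\varphi\in C_c^\infty(\Omega)$. By Plancherel's theorem, $N^{-\alpha}A_\zeta u_N-|k\cdot\zeta|^\alpha u_N\to0$ in $L^2(\Omega)$ for every $\zeta$. After division by $N^{2\alpha}$, both sides of \eqref{eq:MT} tend to $2\|\varphi\|^2$. The constant $4$ is therefore sharp for every $\alpha$ and every $\Omega$.

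\subsection{Sampling the radius}\label{sec:radius}
The near-field estimator of \cite{GWYZ,SWYY} draws $r$ with density proportional to $r^{1-\alpha}$ on $(0,r_0)$ and replaces it by $\max(r,\varepsilon)$. It then returns a constant multiple of
\[
r^{-2}\Delta_{r\theta}u,\qquad \Delta_{r\theta}u=2u-u(\cdot+r\theta)-u(\cdot-r\theta).
\]
Take $u=(1-|p|^2)_+^s$ on the unit ball, whose source is constant \cite{Dy}. On a chord of length $l$, at distance $ry$ from an endpoint,
\[
r^{-s}\Delta_{r\theta}u\to l^s\big(2y^s-(y+1)^s-(y-1)_+^s\big)\qquad(r\to0).
\]
Fatou's lemma gives $\|\Delta_{r\theta}u\|^2\ge cr^{1+\alpha}$ for $r$ below some $r_1>0$. The second moment of the estimator is thus at least $c\int_\varepsilon^{r_1}r^{-2}\,dr$. It grows at least like $1/\varepsilon$, and it is infinite without the cutoff. Hence Theorem~\ref{thm:var} has no analogue for this radial sampling that is uniform in the cutoff.

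\section{Conclusion}\label{sec:concl}
We have proved a sharp Miranda--Talenti inequality for the restricted fractional Laplacian on bounded convex domains, for all orders $0<\alpha<2$. It shows that the sampling of directions in MC-fPINNs suffers neither from the dimension nor from the boundary singularity, and it yields an error bound for the recovered source. It also gives the nonlocal versions of the acute angle inequality and of the Cordes theorem.

Our estimates assume exact integrals along chords and over $\Omega$. We have not bounded the errors of quadrature, collocation, network approximation or optimization; in Theorem~\ref{thm:rate} they are contained in the excess loss. We also leave open the best constant in \eqref{eq:var} for a fixed $\alpha<2$, and whether the factor $2^{2-\alpha}$ in Proposition~\ref{prop:master} can be replaced by $1$.

\end{document}
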